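# A SHORT PROOF OF THE FEINBERG–SHWARTZ THEOREM ON CONSTRAINED MARKOV DECISION MODELS WITH WEIGHTED DISCOUNTED REWARDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Markov decision process with finitely many states and actions and a fixed initial state. One criterion is maximized under constraints on $M$ others, and each criterion is a finite sum of discounted rewards with possibly different discount factors. Feinberg and Shwartz proved that a feasible problem of this kind has an optimal randomized Markov policy which is eventually deterministic and stationary, and in which randomization adds at most $M$ actions altogether.

We give a short, self-contained proof. It restricts the model to the actions that a given policy uses infinitely often, and then applies the separation theorem once. It needs neither the theory of unconstrained weighted problems nor the faces of the performance set. It also shows that the stationary tail may be chosen freely from the actions that some fixed optimal policy uses infinitely often.

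Key words: constrained Markov decision processes, several discount factors, eventually stationary policies.

## 1. Introduction.

This paper concerns finite Markov decision processes (MDPs) with $M+1$ criteria, each a finite sum of expected discounted rewards. Fix the initial state, and maximize one criterion subject to lower bounds on the others. Feinberg and Shwartz (1995, Theorem 6.8) showed that, whenever the bounds can be met, the optimum is attained by a randomized Markov policy such that:

(i) from some finite epoch $N$ on, it applies a single deterministic decision rule;

(ii) summed over all states and epochs, the number of actions that it uses beyond the first is at most $M$.

They call this an $(M,N)$-policy. Our purpose is to prove their theorem, under the same assumptions, by a simpler argument.

The difficulty lies in (i). The original proof starts from the description of all optimal policies for unconstrained weighted problems in Feinberg and Shwartz (1994). It extends this description to sets of policies called funnels. It then descends through a chain of exposed subsets to represent each proper face of the performance set by a funnel. Finally, it perturbs the vertices of a Carathéodory simplex inside a minimal face.

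We replace all these steps by one observation, Lemma 5.1. Fix a policy, and allow from some epoch on only the actions that it uses infinitely often. If the policy maximizes a linear combination of the criteria in this restricted model, then that combination is constant there. Property (i) follows from one application of the separation theorem, and (ii) from a dimension count.

Several related results are known. Feinberg and Shwartz (1996) treated countable state spaces with one discount factor. Feinberg and Shwartz (1999) gave an algorithm for two discount factors and one constraint, and Feinberg and Shwartz (2002) survey the area. Chatterjee, Forejt and Wojtczak (2013) proved that achievability of a payoff vector is decidable when each objective has its own discount factor. Main and Randour (2025) showed that, for payoffs integrable under every policy, each performance vector is attained by a finite mixture of deterministic policies. López-Caro, Jonsson and Calvo-Fullana (2026) obtained (ii) for nonstationary Borel models under continuity, compactness and convergence conditions. The last two results do not provide a stationary tail. We know of no earlier proof of the full theorem that is simpler than the original one.

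Our argument borrows the following ideas.

- The plan of obtaining (i) before (ii), and the combination of truncated policies with convexity, come from Feinberg and Shwartz (1995).
- The principle that the largest relevant discount factor prevails at late epochs comes from Feinberg and Shwartz (1994).
- Writing a criterion as a sum of one-step losses is standard. Bahmani et al. (2026) use it for unconstrained problems with several discount factors.
- Sections 3 and 4 contain classical linear programming arguments, proved here for completeness; see Derman and Klein (1965), Derman and Strauch (1966), Kallenberg (1983) and Ross (1989).
- The restricted model resembles the end components of de Alfaro (1997), although it is defined by marginal distributions rather than by trajectories.

The contribution of this paper is Lemma 5.1 and its use in Theorem 6.1. Apart from elementary compactness and linear algebra, the proofs use only the contraction principle and the separation theorem in finite dimension.

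## 2. The model and an outline of the proof.

The state space $\mathbf X$ and the nonempty action sets $\mathbf A(y)$, $y\in\mathbf X$, are finite. The transition probabilities are $p(y'|y,a)$. A *policy* $\pi$ chooses the action $a_n\in\mathbf A(x_n)$ at epoch $n=0,1,\dots$ from a distribution that may depend on the whole history $x_0a_0\dots x_n$. Together with an initial state $y$, it defines a probability measure $\mathbb P_y^\pi$ with expectation $\mathbb E_y^\pi$.

A policy is *randomized Markov* if these distributions have the form $\pi_n(\cdot|x_n)$. A *stationary* policy is a map $\phi$ with $\phi(y)\in\mathbf A(y)$, applied at every epoch. A randomized Markov policy $\pi$ is an *$(m,N)$-policy* if there is a stationary policy $\phi$, called its *tail*, such that $\pi_n(\phi(y)|y)=1$ for all $y\in\mathbf X$ and $n\ge N$, and if

$$\sum_{n=0}^{N-1}\sum_{y\in\mathbf X}\Big(\big|\{a:\pi_n(a|y)>0\}\big|-1\Big)\le m. \tag{2.1}$$

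The initial state $x$ is fixed throughout. Given discount factors $1>\beta_1>\dots>\beta_K\ge0$ and reward vectors $r_k(y,a)\in\mathbb R^{M+1}$, the *performance* of $\pi$ is

$$V(x,\pi)=\big(V_0(x,\pi),\dots,V_M(x,\pi)\big)=\mathbb E_x^\pi\sum_{n=0}^\infty\sum_{k=1}^K\beta_k^n\,r_k(x_n,a_n), \tag{2.2}$$

where $0^0=1$. This covers criteria with different lists of discount factors: merge the lists and insert zero rewards. Let $U(x)\subset\mathbb R^{M+1}$ be the set of performances of all policies. Its interior and boundary are always taken in $\mathbb R^{M+1}$. Given numbers $c_1,\dots,c_M$, the constrained problem is

$$\text{maximize } V_0(x,\pi)\quad\text{subject to}\quad V_m(x,\pi)\ge c_m,\quad m=1,\dots,M, \tag{2.3}$$

where $\pi$ ranges over all policies.

Section 3 replaces policies by their state-action probabilities. Section 4 bounds the randomization once a stationary tail is available. Section 5 contains the key lemma. Section 6 produces the tail and proves the main result, Theorem 6.2. Section 7 records the consequences for multi-criteria problems.

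## 3. Flows and the compactness of $U(x)$.

A *flow* is an array $z$ of numbers $z_n(y,a)\ge0$, where $n\ge0$, $y\in\mathbf X$ and $a\in\mathbf A(y)$, whose sums $z_n(y)=\sum_a z_n(y,a)$ satisfy

$$z_0(y)=\mathbf 1\{y=x\},\qquad z_n(y)=\sum_{y',a}p(y|y',a)\,z_{n-1}(y',a)\quad(n\ge1). \tag{3.1}$$

Each $z_n$ is then a probability distribution. Put

$$V(z)=\sum_{n=0}^\infty\sum_{y,a}z_n(y,a)\sum_{k=1}^K\beta_k^n\,r_k(y,a). \tag{3.2}$$

**Lemma 3.1.** *For any policy $\pi$, the numbers $z_n(y,a)=\mathbb P_x^\pi(x_n=y,a_n=a)$ form a flow, and $V(z)=V(x,\pi)$. Conversely, any flow $z$ arises in this way from every randomized Markov policy $\pi$ such that*

$$\pi_n(a|y)=z_n(y,a)/z_n(y)\quad\text{whenever } z_n(y)>0. \tag{3.3}$$

**Proof.** The first claim follows from the formula of total probability. For the second, suppose that $x_n$ has distribution $z_n(\cdot)$, as it does for $n=0$. By (3.3), the pair $(x_n,a_n)$ has distribution $z_n(\cdot,\cdot)$. By (3.1), the state $x_{n+1}$ then has distribution $z_{n+1}(\cdot)$. ∎

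**Corollary 3.2.** *The flows form a convex set, compact under coordinatewise convergence, on which $V$ is affine and continuous. Hence $U(x)$ is convex and compact.*

**Proof.** The flows form a subset of a countable product of copies of $[0,1]$, defined by linear equations with finitely many terms each. The series (3.2) converges uniformly on this set. ∎

## 4. Randomization over a finite horizon.

Let $\phi$ be a stationary policy. We say that a flow $z$ *follows $\phi$ from epoch $N$* if $z_n(y,a)=0$ whenever $n\ge N$ and $a\ne\phi(y)$.

**Lemma 4.1.** *Let $u=V(z)$ for a flow $z$ that follows $\phi$ from epoch $N\ge1$. Then $u$ is the performance of an $(M+1,N)$-policy with tail $\phi$. If $u$ is on the boundary of $U(x)$, then $u$ is the performance of an $(M,N)$-policy with tail $\phi$.*

**Proof.** Call a nonnegative solution $\zeta=(\zeta_0,\dots,\zeta_{N-1})$ of the equations (3.1) with $n<N$ a *segment*. Each segment extends uniquely to a flow that follows $\phi$ from epoch $N$. By (3.1), the extension is linear in $\zeta$. Its performance is therefore $L\zeta$, where $L$ is a linear map into $\mathbb R^{M+1}$.

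Among the segments with $L\zeta=u$, choose one with the least number $s$ of positive entries. Let $q$ be the number of pairs $(n,y)$ with $n<N$ and $\zeta_n(y)>0$. Define a policy from the extension of $\zeta$ by (3.3), using the action $\phi(y)$ wherever the denominator vanishes. This policy has performance $u$ and coincides with $\phi$ from epoch $N$ on. For it, the left side of (2.1) equals $s-q$.

Let $H$ be the space of real arrays $h$ that vanish wherever $\zeta$ does and solve the homogeneous form of (3.1) for $n<N$. If $\zeta_n(y)=0$, then by nonnegativity every term of the equation for $(n,y)$ vanishes at $\zeta$. That equation then holds automatically for any $h$ that vanishes wherever $\zeta$ does. So $H$ is defined by $q$ equations in $s$ unknowns, and

$$s-q\le\dim H.$$

The map $L$ is injective on $H$. Otherwise, some $h\in H$ with a negative entry satisfies $Lh=0$. For the largest $t$ with $\zeta+th\ge0$, the segment $\zeta+th$ has performance $u$ and fewer than $s$ positive entries, a contradiction. Hence $\dim H\le M+1$, which proves the first claim.

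If $\dim H=M+1$, then $L$ maps $H$ isomorphically onto $\mathbb R^{M+1}$. Since $\zeta+h$ is a segment for all small $h\in H$, the point $u$ is then interior to $U(x)$. This proves the second claim. ∎

## 5. An unconstrained problem on the actions used infinitely often.

Fix a policy $\pi$ with flow $z$, and put

$$B(y)=\{a\in\mathbf A(y): z_n(y,a)>0\text{ for infinitely many }n\},\qquad Y=\{y:B(y)\ne\emptyset\}. \tag{5.1}$$

If $a\in B(y)$ and $p(y'|y,a)>0$, then (3.1) gives $z_n(y')>0$ for infinitely many $n$. Since $\mathbf A(y')$ is finite, $y'\in Y$. Thus *the actions in $B(\cdot)$ never lead out of $Y$*.

By finiteness, there is an epoch $T\ge1$ such that $z_n(y,a)=0$ whenever $n\ge T$ and $a\notin B(y)$. Let $\Delta$ be the set of flows $z'$ such that

$$z'_n=z_n\ \text{ for } n<T,\qquad z'_n(y,a)=0\ \text{ for } n\ge T,\ a\notin B(y).$$

This set is convex and contains $z$.

**Lemma 5.1.** *Let $b\in\mathbb R^{M+1}$. If $z$ maximizes $b\cdot V$ over $\Delta$, then $b\cdot V$ is constant on $\Delta$.*

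**Proof.** For each $k$ separately, the contraction principle gives a solution $w_k\in\mathbb R^Y$ of the ordinary discounted optimality equation

$$w_k(y)=\max_{a\in B(y)}\Big\{b\cdot r_k(y,a)+\beta_k\sum_{y'\in Y}p(y'|y,a)\,w_k(y')\Big\},\qquad y\in Y.$$

For $a\in B(y)$, let the *loss* $g_k(y,a)\ge0$ be $w_k(y)$ minus the expression in braces. Given $z'\in\Delta$, multiply $g_k(y,a)$ by $\beta_k^nz'_n(y,a)$ and sum over $y$, $a$ and $n\ge T$. By (3.1), the terms containing $w_k$ telescope to $\beta_k^T\sum_{y\in Y}z'_T(y)w_k(y)$. This number, like the reward earned before epoch $T$, is the same for all $z'\in\Delta$. Therefore, on $\Delta$,

$$b\cdot V(z')=\text{const}-G(z'),\qquad G(z')=\sum_{n\ge T}\ \sum_{y\in Y,\ a\in B(y)}z'_n(y,a)\sum_{k=1}^K\beta_k^n\,g_k(y,a).$$

Suppose that $G$ is not identically zero. We construct $z'\in\Delta$ with $G(z')<G(z)$, which contradicts the hypothesis.

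Let $j$ be the least index with $g_j\not\equiv0$. Then $\beta_j>0$, since otherwise $j=K$ and, as $T\ge1$, $G\equiv0$. Choose $y^*\in Y$ and $a^*\in B(y^*)$ with $g_j(y^*,a^*)>0$. Let $\psi$ be a stationary policy that attains the maximum in the equation for $w_j$ at every $y\in Y$. Then $g_k(y,\psi(y))=0$ for all $k\le j$ and $y\in Y$. Since $a^*$ is used at $y^*$ infinitely often, and $\beta_k<\beta_j$ for $k>j$, there is an epoch $n\ge T$ with $z_n(y^*,a^*)>0$ and

$$\sum_{k>j}\frac{\beta_k^n}{1-\beta_k}\,\max g_k\ <\ \beta_j^n\,g_j(y^*,a^*). \tag{5.2}$$

Now run $\pi$, but on the event $E=\{x_n=y^*,a_n=a^*\}$ discard the action $a^*$ and use $\psi$ from epoch $n$ on. Formally, let $z'_t=z_t$ for $t<n$, and for $t\ge n$ let

$$z'_t(y,a)=\mathbb P_x^\pi\big(E^c\cap\{x_t=y,a_t=a\}\big)+\mathbb P_x^\pi(E)\,\mathbb P_{y^*}^\psi(x_{t-n}=y,\ a_{t-n}=a).$$

The state distribution at epoch $n$ is unchanged, and each of the two summands obeys the recursion in (3.1) for $t>n$. Only actions in $B(\cdot)$ occur from epoch $T$ on. Hence $z'\in\Delta$.

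The losses change only on $E$, and only from epoch $n$ on. There, the total discounted loss under $\psi$ is at most the left side of (5.2). Under $\pi$ it is at least the right side, because all losses are nonnegative. Since $\mathbb P_x^\pi(E)>0$, we obtain $G(z')<G(z)$. ∎

## 6. Existence of optimal $(M,N)$-policies.

We use the separation theorem in the following form (Rockafellar 1970, Theorems 11.1 and 11.3). *If $C\subset\mathbb R^{M+1}$ is nonempty and convex, not necessarily closed, and $u\notin C$, then there is a vector $b$ such that $b\cdot v\le b\cdot u$ for all $v\in C$, with strict inequality for at least one $v\in C$.*

**Theorem 6.1.** *Let $\pi$ be any policy, and define $B(\cdot)$ and $Y$ from its flow $z$ by (5.1). Let $\phi$ be any stationary policy with $\phi(y)\in B(y)$ for all $y\in Y$. Then some flow with performance $V(x,\pi)$ follows $\phi$ from a finite epoch.*

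**Proof.** Let $\Delta_\phi$ consist of the flows in $\Delta$ that follow $\phi$ from some epoch. This set is convex, because a mixture of two such flows follows $\phi$ from the later of the two epochs.

The set $\Delta_\phi$ is also dense in $\Delta$. Indeed, given $z'\in\Delta$ and $N\ge T$, use a policy with flow $z'$ before epoch $N$, and $\phi$ from epoch $N$ on. The state at epoch $N$ lies in $Y$ almost surely, and $\phi$ keeps it in $Y$. So the resulting flow belongs to $\Delta_\phi$, and it agrees with $z'$ before epoch $N$.

Suppose that $V(z)$ is not in the convex set $V(\Delta_\phi)$. By separation, there is a vector $b$ with $b\cdot V(z')\le b\cdot V(z)$ for all $z'\in\Delta_\phi$, and with strict inequality for some such $z'$. By density and continuity, the weak inequality holds for all $z'\in\Delta$. Thus $z$ maximizes $b\cdot V$ over $\Delta$, although $b\cdot V$ is not constant on $\Delta$. This contradicts Lemma 5.1. ∎

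**Theorem 6.2** (Feinberg and Shwartz 1995, Theorem 6.8). *In the finite model of Section 2, suppose that some policy satisfies the constraints of problem (2.3). Then there are a finite $N$ and an $(M,N)$-policy that is optimal for (2.3).*

**Proof.** By Corollary 3.2, the nonempty set $\{u\in U(x):u_m\ge c_m,\ m=1,\dots,M\}$ is compact. Let $u$ maximize the coordinate $u_0$ over this set. The point $u$ is on the boundary of $U(x)$, since otherwise $u_0$ could be increased with the other coordinates fixed.

Apply Theorem 6.1 to a policy with performance $u$. It gives a flow with performance $u$ that follows a stationary policy from some epoch $N\ge1$. By Lemma 4.1, some $(M,N)$-policy has performance $u$. ∎

For $M=0$, Theorem 6.2 gives a deterministic, eventually stationary policy that is optimal at $x$ for the unconstrained weighted problem. This existence result of Feinberg and Shwartz (1994) is thus a consequence of the present argument.

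## 7. Problems with several criteria.

The same two steps give Theorems 7.2 and 7.5 and Corollary 7.3 of Feinberg and Shwartz (1995), together with a rule for choosing the tail.

**Theorem 7.1.** *In the finite model of Section 2, let $\pi$ be any policy, and let $\phi$ be any stationary policy as in Theorem 6.1. Then there is a finite $N$ with the following properties.*

*(i) Some $(M+1,N)$-policy with tail $\phi$ has performance $V(x,\pi)$.*

*(ii) If $V(x,\pi)$ is on the boundary of $U(x)$, then some $(M,N)$-policy with tail $\phi$ has performance $V(x,\pi)$. This applies, in particular, if $\pi$ is optimal for (2.3) or Pareto optimal at $x$.*

**Proof.** Combine Theorem 6.1 with Lemma 4.1. For the last assertion, note that at an interior point of $U(x)$ all coordinates can be increased at once. Such a point is neither optimal for (2.3) nor Pareto optimal. ∎

## References

Bahmani, S., Paul, S., Schewe, S., Tasdighi Kalat, S. and Trivedi, A. (2026). Social Welfare under Heterogeneous Time Preferences. arXiv:2605.12251.

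Chatterjee, K., Forejt, V. and Wojtczak, D. (2013). Multi-objective Discounted Reward Verification in Graphs and MDPs. *Logic for Programming, Artificial Intelligence, and Reasoning*, Lecture Notes in Computer Science **8312**, 228–242.

de Alfaro, L. (1997). *Formal Verification of Probabilistic Systems.* Ph.D. Thesis, Stanford University.

Derman, C. and Klein, M. (1965). Some Remarks on Finite Horizon Markovian Decision Models. *Oper. Res.* **13**, 272–278.

Derman, C. and Strauch, R.E. (1966). A Note on Memoryless Rules for Controlling Sequential Control Processes. *Ann. Math. Statist.* **37**, 276–278.

Feinberg, E.A. and Shwartz, A. (1994). Markov Decision Models with Weighted Discounted Criteria. *Math. Oper. Res.* **19**, 152–168.

Feinberg, E.A. and Shwartz, A. (1995). Constrained Markov Decision Models with Weighted Discounted Rewards. *Math. Oper. Res.* **20**, 302–320.

Feinberg, E.A. and Shwartz, A. (1996). Constrained Discounted Dynamic Programming. *Math. Oper. Res.* **21**, 922–945.

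Feinberg, E.A. and Shwartz, A. (1999). Constrained Dynamic Programming with Two Discount Factors: Applications and an Algorithm. *IEEE Trans. Automat. Control* **44**, 628–631.

Feinberg, E.A. and Shwartz, A. (2002). Mixed Criteria. Chapter 7 of *Handbook of Markov Decision Processes*, Kluwer, Boston.

Kallenberg, L.C.M. (1983). *Linear Programming and Finite Markovian Control Problems.* Mathematical Centre Tracts 148, Amsterdam.

López-Caro, Á., Jonsson, A. and Calvo-Fullana, M. (2026). A Convex Analytic Theory for Nonstationary Constrained Markov Decision Processes with Borel Spaces. arXiv:2612.38091.

Main, J.C.A. and Randour, M. (2025). Mixing Any Cocktail with Limited Ingredients: On the Structure of Payoff Sets in Multi-Objective MDPs and its Impact on Randomised Strategies. arXiv:2502.18296.

Rockafellar, R.T. (1970). *Convex Analysis.* Princeton University Press, Princeton.

Ross, K.W. (1989). Randomized and Past-Dependent Policies for Markov Decision Processes with Multiple Constraints. *Oper. Res.* **37**, 474–477.
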